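\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\err}{\operatorname{err}}

\title{A Simpler Analysis For Federated Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
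\noindent We give a short proof of the main theorem of Wang and Kale (2026), which bounds the error of Local Extra SGD on stochastic smooth and monotone variational inequalities. The original proof tracks the average of the clients and controls their drift through a separate pair of recursions. Ours does not bound the drift at all. It applies the classical extra-gradient identity once, in a norm that gives less weight to disagreement between clients as the next synchronization approaches. This recovers the theorem for the same algorithm, assumptions and step size, with smaller constants. The proof also allows a larger step size, for which Local Extra SGD attains the rate of Local SGD in convex optimization, with no logarithmic factor and no further assumption on the operator.
\end{abstract}

\section{Introduction}
In federated learning \citep{mcmahan2017}, $M$ clients train a shared model while communicating rarely. Each of $R$ rounds consists of $K$ local steps and ends with an averaging of the local models. For smooth convex losses and gradient variance $\sigma^2$, Local SGD (LSGD) has error
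\begin{equation}
\label{eq:lsgd}
O\left(\frac{1}{KR}+\frac{\sigma}{\sqrt{MKR}}+\frac{\sigma^{2/3}}{K^{1/3}R^{2/3}}\right)
\end{equation}
when the clients share a data distribution \citep{woodworth2020}. Following \citet{wang2026}, we call this rate \emph{LSGD-optimal}.

For smooth and monotone variational inequalities (VIs), which include convex--concave saddle-point problems, the counterpart of LSGD is Local Extra SGD (LESGD). The main result of \citet[Theorem~1]{wang2026} is that LESGD satisfies \eqref{eq:lsgd} with $1/(\sqrt{K}R)$ as its first term. Their proof begins with a potential inequality for the averaged iterates, obtained by splitting an operator difference into five terms. An auxiliary sequence then handles the noise. It remains to bound the \emph{client drift}, the mean squared distance of the clients from their average. For this they pass to pairs of clients by a lemma of \citet{woodworth2020}, derive two coupled recursions for the pairwise distances, and unroll them over a round. The unrolling needs a step size $\eta=O(1/(\sqrt K L))$, where $L$ is the smoothness parameter, and this causes the loss of $\sqrt K$.

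We show that a single potential function is enough.
\begin{itemize}
\item \textbf{A simpler proof.} We prove the theorem of Wang and Kale, with the constants $(12,6,26)$ reduced to $(2,4,10)$, by summing one deterministic inequality (Theorem~\ref{thm:main} and Lemma~\ref{lem:step}). The proof has no drift bound, no comparison of pairs of clients, no recursion to unroll and no auxiliary sequence. It uses no outside result.
\item \textbf{The LSGD-optimal rate.} The same proof covers every $\eta\le 1/(3L)$, so LESGD itself attains \eqref{eq:lsgd} (Corollary~\ref{cor:opt}). Table~\ref{tab:rates} compares the bounds.
\end{itemize}

\begin{table}[t]
\centering
\caption{Bounds for local methods on smooth and monotone VIs with homogeneous clients. The first row is as restated by \citet{wang2026}.}
\label{tab:rates}
\smallskip
\renewcommand{\arraystretch}{1.6}
\resizebox{\textwidth}{!}{%
\begin{tabular}{llll}
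\toprule
\textbf{Algorithm} & \textbf{Reference} & \textbf{Bound} & \textbf{Extra assumption}\\
\midrule
LESGD & \citet{beznosikov2022} & $O\Big(\frac{1}{\sqrt KR}+\frac{\sigma}{\sqrt{MKR}}+\sqrt{\frac{\sigma}{\sqrt KR}+\frac{\sigma^2}{R}}\Big)$ & --\\
LESGD & \citet{wang2026}; Theorem~\ref{thm:main} & $O\Big(\frac{1}{\sqrt KR}+\frac{\sigma}{\sqrt{MKR}}+\frac{\sigma^{2/3}}{K^{1/3}R^{2/3}}\Big)$ & --\\
SLIPPAX & \citet{wang2026} & $\widetilde O\Big(\frac{1}{KR}+\frac{\sigma}{\sqrt{MKR}}+\frac{\sigma^{2/3}}{K^{1/3}R^{2/3}}\Big)$ & Bounded operator\\
LESGD & \citet{dvinskikh2026} & $O\Big(\frac{1}{KR}+\frac{\sigma}{\sqrt{MKR}}\Big)$ & Affine operator\\
LESGD & Corollary~\ref{cor:opt} & $O\Big(\frac{1}{KR}+\frac{\sigma}{\sqrt{MKR}}+\frac{\sigma^{2/3}}{K^{1/3}R^{2/3}}\Big)$ & --\\
\bottomrule
\end{tabular}}
\end{table}

The idea is as follows. Given client states $\z^1,\dots,\z^M$ with average $\overline\z$, and a comparison point $\bu$, consider the potential
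\[
\|\overline\z-\bu\|^2+\frac{\lambda}{M}\sum_{m=1}^M\|\z^m-\overline\z\|^2 .
\]
The usual choice is $\lambda=0$. The noise then has variance $\sigma^2/M$, but each step incurs an error of order $\eta L$ times the drift. For $\lambda=1$ the potential is the average of the single-client potentials, so the drift causes no error, but the variance is $\sigma^2$. In between, the error is of order $\eta L(1-\lambda)$ times the drift, and the variance is at most $\sigma^2(1/M+\lambda)$. \emph{Lowering $\lambda$ by order $\eta L$ at each step pays for the error, however large the drift is.} After a synchronization the drift is zero, so $\lambda$ can be raised again for free. Hence $\lambda$ never needs to exceed $O(\eta LK)$, and the extra variance $\lambda\sigma^2$ produces the third term of \eqref{eq:lsgd}.

\section{Related Work}
We describe the closest results and the ideas that the proof borrows.

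\paragraph{Variational Inequalities.}
The extra-gradient method is due to \citet{korpelevich1976}. \citet{nemirovski2004} proved the $O(1/T)$ rate for its averaged iterate, and \citet{juditsky2011} treated stochastic oracles. Relations \eqref{eq:identity} and \eqref{eq:lip} below are the standard steps of this analysis, written in a weighted norm.

\paragraph{Federated Optimization.}
Analyses of LSGD usually combine an inequality for the averaged iterate with a drift bound \citep{stich2019,woodworth2020}. Theorem~2 of \citet{woodworth2020} gives both \eqref{eq:lsgd} and the single-client rate, which correspond to the choices $\lambda=0$ and $\lambda=1$ above. It is standard to view averaging as a projection in a product space \citep[e.g.,][]{bianchi2013}, and local steps as steps that skip this projection \citep{mishchenko2022}. Adding a multiple of the disagreement to a potential is also a common device in decentralized optimization. The ingredient we have not seen elsewhere is a weight that counts down to the next synchronization and is capped at one.

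\paragraph{Federated Variational Inequalities.}
\citet{beznosikov2022} analyzed local extra-gradient methods, allowing heterogeneous clients and general networks. \citet{wang2026} observed that, for homogeneous clients, the term that is linear in the deviations from the average cancels. We use their observation in \eqref{eq:mono}. They also obtain \eqref{eq:lsgd} under additional assumptions, in part through new proximal-point methods, LIPPAX and SLIPPAX, which lose logarithmic factors.

For affine operators, \citet{dvinskikh2026} avoid drift bounds and remove the third term of \eqref{eq:lsgd}. Their argument uses that an affine map commutes with averaging, so it does not extend to general operators. \citet[Theorem~4.2]{novoselov2026} show that the better of single-client and minibatch extra-gradient is minimax optimal up to a factor $\log(2M)$. Their upper bound implies that \emph{some} algorithm attains \eqref{eq:lsgd}, but it is not a bound for LESGD. For nonlinear operators, we know of no earlier proof of the theorem of Wang and Kale other than their own.

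\section{Preliminaries}
We work in the setting of \citet{wang2026}. Norms on $\R^d$ are Euclidean, and $V:\R^d\to\R^d$ is an operator.

\begin{defn}[Monotonicity]
We call $V$ monotone if $\langle V(\z)-V(\z'),\z-\z'\rangle\ge0$ for all $\z,\z'$.
\end{defn}

\begin{defn}[Smoothness]
For $L>0$, we call $V$ $L$-smooth if $\|V(\z)-V(\z')\|\le L\|\z-\z'\|$ for all $\z,\z'$.
\end{defn}

All clients start at one point $\z_0$.\footnote{Wang and Kale write the center of $\Z_D$ as the average of the initial points, but their drift bound assumes that these points coincide. The assumption cannot be dropped. Take $d=K=R=1$, $M=2$, $\sigma=0$, $V(z)=1+\min\{z,0\}$ and initial points $\pm s$. Testing at $u=0$ shows that the error of LESGD is at least $\eta(s/2-1)$, which is unbounded as $s\to\infty$.} For any $D>0$, let $\Z_D=\{\bu\in\R^d:\|\bu-\z_0\|\le D\}$, and define the error of a point $\x$ by
\[
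\err_D(\x)=\sup_{\bu\in\Z_D}\langle V(\bu),\x-\bu\rangle .
\]
A query at $\z$ returns a random vector $\widetilde V(\z)$ with
\[
\E[\widetilde V(\z)]=V(\z),\qquad \E\|\widetilde V(\z)-V(\z)\|^2\le\sigma^2 .
\]
Every query of every client uses a fresh independent sample. The law of the noise may depend on the query point. If $\sigma=0$, a fraction with $\sigma$ in its denominator is read as $+\infty$.

\section{A Simpler Analysis For LESGD}
Let $T=KR$, and collect the client states in tuples $\x_t=(\x_t^1,\dots,\x_t^M)$ and $\z_t=(\z_t^1,\dots,\z_t^M)$, on which $V$ and $\widetilde V$ act entry by entry. If $K$ divides $t$, let $\Pi_t$ replace every entry of a tuple by the average of the entries. Otherwise let $\Pi_t$ be the identity. LESGD with step size $\eta$ computes
\begin{equation}
\label{eq:alg}
\x_t=\Pi_t\big(\z_{t-1}-\eta\widetilde V(\z_{t-1})\big),\qquad
\z_t=\Pi_t\big(\z_{t-1}-\eta\widetilde V(\x_t)\big),\qquad t=1,\dots,T,
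\end{equation}
and outputs $\x_o=\frac1{MT}\sum_{t=1}^T\sum_{m=1}^M\x_t^m$. The following theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}
\label{thm:main}
Let $V$ be monotone and $L$-smooth, and let $D>0$. For every $0<\eta\le\frac1{3L}$,
\begin{equation}
\label{eq:general}
\E[\err_D(\x_o)]\le\frac{D^2}{2\eta KR}+\frac{D\sigma}{\sqrt{MKR}}+\frac{2\eta\sigma^2}{M}+2\eta\sigma^2\min\{1,6\eta LK\}.
\end{equation}
In particular, for
\begin{equation}
\label{eq:eta}
\eta=\min\left\{\frac1{\sqrt{14K}L},\ \frac{D\sqrt M}{\sigma\sqrt{6KR}},\ \frac{D^{2/3}}{(936e^2)^{1/3}K^{2/3}R^{1/3}\sigma^{2/3}L^{1/3}}\right\},
\end{equation}
we have
\begin{equation}
\label{eq:wk}
\E[\err_D(\x_o)]\le\frac{2LD^2}{\sqrt KR}+\frac{4D\sigma}{\sqrt{MKR}}+\frac{10D^{4/3}\sigma^{2/3}L^{1/3}}{K^{1/3}R^{2/3}}.
\end{equation}
\end{theorem}

Theorem~1 of \citet{wang2026} is \eqref{eq:wk}, for the step size \eqref{eq:eta}, with the constants $12$, $6$ and $26$. Since \eqref{eq:general} allows larger steps, the same substitution gives a better first term.

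\begin{cor}[LSGD-Optimal Rate]
\label{cor:opt}
In the setting of Theorem~\ref{thm:main}, replace the first entry of \eqref{eq:eta} by $\frac1{3L}$. Then
\[
\E[\err_D(\x_o)]\le\frac{2LD^2}{KR}+\frac{4D\sigma}{\sqrt{MKR}}+\frac{10D^{4/3}\sigma^{2/3}L^{1/3}}{K^{1/3}R^{2/3}}.
\]
\end{cor}

\begin{Remark}[Expansion of the extra-gradient step]
An extra-gradient step can move two points further apart \citep{gorbunov2022}. On this basis, Wang and Kale suggest that the loss of $\sqrt K$ is a limitation of LESGD. Corollary~\ref{cor:opt} shows that it is not. Expansion is an obstacle to proving that the drift is small, but the error bound does not require small drift. In our proof the weight $\lambda$ equals one except during the last $O(1/(\eta L))$ steps of a round, and while it equals one the drift costs nothing.
\end{Remark}

\section{Conclusion}
The convergence theorem for LESGD follows from the single-client extra-gradient argument, carried out in a norm that changes within each round. The same argument gives the LSGD-optimal rate for all smooth and monotone operators. We have not treated the results of \citet{wang2026} on other algorithms, composite VIs or heterogeneous clients. It would be interesting to know whether a weighted potential also helps in the last two settings.

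\begin{thebibliography}{99}

\bibitem[Beznosikov et~al.(2022)]{beznosikov2022}
A.~Beznosikov, P.~Dvurechensky, A.~Koloskova, V.~Samokhin, S.~U. Stich, and A.~Gasnikov.
Decentralized local stochastic extra-gradient for variational inequalities.
In \emph{NeurIPS}, 2022. arXiv:2106.08315.

\bibitem[Bianchi and Jakubowicz(2013)]{bianchi2013}
P.~Bianchi and J.~Jakubowicz.
Convergence of a multi-agent projected stochastic gradient algorithm for non-convex optimization.
\emph{IEEE Transactions on Automatic Control}, 58(2), 2013. arXiv:1107.2526.

\bibitem[Dvinskikh et~al.(2026)]{dvinskikh2026}
D.~Dvinskikh, K.~Novoselov, and A.~Gasnikov.
Federated affine variational inequalities: Exact averaging and complexity limits.
arXiv:2611.02598, 2026.

\bibitem[Gorbunov et~al.(2022)]{gorbunov2022}
E.~Gorbunov, N.~Loizou, and G.~Gidel.
Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity.
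In \emph{AISTATS}, 2022.

\bibitem[Juditsky et~al.(2011)]{juditsky2011}
A.~Juditsky, A.~Nemirovski, and C.~Tauvel.
Solving variational inequalities with stochastic mirror-prox algorithm.
\emph{Stochastic Systems}, 1(1):17--58, 2011.

\bibitem[Korpelevich(1976)]{korpelevich1976}
G.~M. Korpelevich.
The extragradient method for finding saddle points and other problems.
\emph{Ekonomika i Matematicheskie Metody}, 12:747--756, 1976.

\bibitem[McMahan et~al.(2017)]{mcmahan2017}
H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y~Arcas.
Communication-efficient learning of deep networks from decentralized data.
In \emph{AISTATS}, 2017.

\bibitem[Mishchenko et~al.(2022)]{mishchenko2022}
K.~Mishchenko, G.~Malinovsky, S.~Stich, and P.~Richt\'arik.
ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!
In \emph{ICML}, 2022.

\bibitem[Nemirovski(2004)]{nemirovski2004}
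A.~Nemirovski.
Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems.
\emph{SIAM Journal on Optimization}, 15(1):229--251, 2004.

\bibitem[Novoselov et~al.(2026)]{novoselov2026}
K.~Novoselov, Y.~Dorn, D.~Dvinskikh, and A.~Gasnikov.
Optimal rates for federated variational inequalities under different relaxations of bounded variance assumption.
arXiv:2610.12641, 2026.

\bibitem[Stich(2019)]{stich2019}
S.~U. Stich.
Local SGD converges fast and communicates little.
In \emph{ICLR}, 2019.

\bibitem[Wang and Kale(2026)]{wang2026}
G.~Wang and S.~Kale.
Faster rates for federated variational inequalities.
arXiv preprint, February 2026.

\bibitem[Woodworth et~al.(2020)]{woodworth2020}
B.~Woodworth, K.~K. Patel, S.~U. Stich, Z.~Dai, B.~Bullins, H.~B. McMahan, O.~Shamir, and N.~Srebro.
Is local SGD better than minibatch SGD?
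In \emph{ICML}, 2020. arXiv:2002.07839.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:opt}}
\label{app:main}

Give $\cH=(\R^d)^M$ the inner product $\langle\bp,\bq\rangle=\frac1M\sum_m\langle\bp^m,\bq^m\rangle$, and identify $\bu\in\R^d$ with the constant tuple $(\bu,\dots,\bu)$. This identification preserves inner products, and $V$ is monotone and $L$-smooth on $\cH$. Every $\bp\in\cH$ is the sum of its average $\overline\bp=\frac1M\sum_m\bp^m$ and the part $\bp^\perp=\bp-\overline\bp$, which is orthogonal to all constant tuples.

Put $a=\eta L\le\frac13$. For $0\le t\le T$, let $k_t=K\lceil t/K\rceil-t+1$, which runs through $K,K-1,\dots,1$ in each round. Define
\[
\lambda_t=\min\{1,6ak_t\},\qquad
\langle\bp,\bq\rangle_t=\langle\overline\bp,\overline\bq\rangle+\lambda_t\langle\bp^\perp,\bq^\perp\rangle .
\]
The associated norm satisfies $\|\cdot\|_t\le\|\cdot\|$. The map $\Pi_t$ is either the identity or $\bp\mapsto\overline\bp$, so it is an orthogonal projection for $\langle\cdot,\cdot\rangle_t$. Write the noise in the two queries of step $t$ as
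\[
\bzeta_t=\widetilde V(\z_{t-1})-V(\z_{t-1}),\qquad \bxi_t=\widetilde V(\x_t)-V(\x_t).
\]
The next lemma, proved in Appendix~\ref{app:step}, holds for every realization of the noise.

\begin{lemma}[One Step]
\label{lem:step}
For all $1\le t\le T$ and $\bu\in\R^d$,
\[
2\eta\langle V(\bu),\overline\x_t-\bu\rangle\le\|\z_{t-1}-\bu\|_{t-1}^2-\|\z_t-\bu\|_t^2+2\eta^2\|\bxi_t-\bzeta_t\|_t^2-2\eta\langle\bxi_t,\x_t-\bu\rangle_t .
\]
\end{lemma}

Sum over $t$ and divide by $2\eta T$. For $\bu\in\Z_D$ we have $\|\z_0-\bu\|_0\le D$ and $\langle\bxi_t,\x_t-\bu\rangle_t=\langle\bxi_t,\x_t-\z_0\rangle_t+\langle\overline\bxi_t,\z_0-\bu\rangle$. By Cauchy--Schwarz,
\begin{equation}
\label{eq:sum}
\err_D(\x_o)\le\frac{D^2}{2\eta T}+\frac DT\Big\|\sum_{t=1}^T\overline\bxi_t\Big\|+\frac\eta T\sum_{t=1}^T\|\bxi_t-\bzeta_t\|_t^2-\frac1T\sum_{t=1}^T\langle\bxi_t,\x_t-\z_0\rangle_t .
\end{equation}
All iterates are square integrable, because $V$ is Lipschitz. Conditionally on the earlier terms of the sequence $\bzeta_1,\bxi_1,\bzeta_2,\bxi_2,\dots$, each term has independent, centered entries of variance at most $\sigma^2$. Since $\x_t$ is determined before $\bxi_t$ is drawn, the last sum in \eqref{eq:sum} has mean zero. Moreover, $\E\|\overline\bxi_t\|^2\le\sigma^2/M$ and $\E\|\bxi_t^\perp\|^2\le\sigma^2$, and likewise for $\bzeta_t$. Cross terms have mean zero, so
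\[
\E\Big\|\sum_{t=1}^T\overline\bxi_t\Big\|\le\Big(\sum_{t=1}^T\E\|\overline\bxi_t\|^2\Big)^{1/2}\le\sigma\sqrt{\frac TM},\qquad
\E\|\bxi_t-\bzeta_t\|_t^2\le2\sigma^2\Big(\frac1M+\lambda_t\Big).
\]
As $\lambda_t\le\min\{1,6\eta LK\}$, taking expectations in \eqref{eq:sum} proves \eqref{eq:general}.

It remains to substitute the step size. Let $\eta_1,\eta_2,\eta_3$ be the three entries of \eqref{eq:eta}, and note that $\eta_1\le\frac1{3L}$. Let $c=(936e^2)^{1/3}\in(19,19.1)$. In \eqref{eq:general}, use $\frac1\eta\le\frac1{\eta_1}+\frac1{\eta_2}+\frac1{\eta_3}$ in the first term, and bound the last two terms by $2\eta_2\sigma^2/M$ and $12LK\sigma^2\eta_3^2$. This gives
\[
\E[\err_D(\x_o)]\le\frac{D^2}{2\eta_1KR}
+\underbrace{\Big(\frac{\sqrt6}2+1+\frac2{\sqrt6}\Big)}_{<4}\frac{D\sigma}{\sqrt{MKR}}
+\underbrace{\Big(\frac c2+\frac{12}{c^2}\Big)}_{<10}\frac{D^{4/3}\sigma^{2/3}L^{1/3}}{K^{1/3}R^{2/3}} .
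\]
Taking $\eta_1=\frac1{\sqrt{14K}L}$ proves \eqref{eq:wk}, and taking $\eta_1=\frac1{3L}$ instead proves Corollary~\ref{cor:opt}.\qed

\subsection{Proof of Lemma \ref{lem:step}}
\label{app:step}

Abbreviate $\z=\z_{t-1}$, $\x=\x_t$, $\z^+=\z_t$ and $\bw=\x-\z$. The vector $\x-\bu$ lies in the range of the orthogonal projection $\Pi_t$, so \eqref{eq:alg} gives $\langle\z-\eta\widetilde V(\x)-\z^+,\x-\bu\rangle_t=0$. Hence
\begin{equation}
\label{eq:identity}
\begin{split}
2\eta\langle V(\x)+\bxi_t,\x-\bu\rangle_t&=2\langle\z-\z^+,\x-\bu\rangle_t\\
&=\|\z-\bu\|_t^2-\|\z^+-\bu\|_t^2+\|\x-\z^+\|_t^2-\|\bw\|_t^2 .
\end{split}
\end{equation}
Also $\x-\z^+=\eta\Pi_t\big(V(\x)-V(\z)+\bxi_t-\bzeta_t\big)$. Smoothness and $\|\cdot\|_t\le\|\cdot\|$ therefore give
\begin{equation}
\label{eq:lip}
\|\x-\z^+\|_t^2\le2a^2\|\bw\|^2+2\eta^2\|\bxi_t-\bzeta_t\|_t^2 .
\end{equation}
Next, the constant tuples $V(\bu)$ and $V(\overline\x)$ are orthogonal to $\x^\perp$. By monotonicity and then smoothness,
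\begin{equation}
\label{eq:mono}
\begin{split}
\langle V(\bu),\overline\x-\bu\rangle=\langle V(\bu),\x-\bu\rangle&\le\langle V(\x),\x-\bu\rangle\\
&=\langle V(\x),\x-\bu\rangle_t+(1-\lambda_t)\langle V(\x)-V(\overline\x),\x^\perp\rangle\\
&\le\langle V(\x),\x-\bu\rangle_t+(1-\lambda_t)L\|\x^\perp\|^2 .
\end{split}
\end{equation}
Multiply \eqref{eq:mono} by $2\eta$ and insert \eqref{eq:identity} and \eqref{eq:lip}. Since $\|\z-\bu\|_{t-1}^2-\|\z-\bu\|_t^2=(\lambda_{t-1}-\lambda_t)\|\z^\perp\|^2$, the lemma follows once we show that
\begin{equation}
\label{eq:absorb}
2a^2\|\bw\|^2+2a(1-\lambda_t)\|\x^\perp\|^2\le\|\overline\bw\|^2+\lambda_t\|\bw^\perp\|^2+(\lambda_{t-1}-\lambda_t)\|\z^\perp\|^2 .
\end{equation}
Young's inequality for $\x^\perp=\bw^\perp+\z^\perp$ gives $2\|\x^\perp\|^2\le6\|\bw^\perp\|^2+3\|\z^\perp\|^2$. So the left side of \eqref{eq:absorb} is at most
\[
2a^2\|\overline\bw\|^2+\big(2a^2+6a(1-\lambda_t)\big)\|\bw^\perp\|^2+3a(1-\lambda_t)\|\z^\perp\|^2 .
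\]
We compare this with the right side of \eqref{eq:absorb} term by term, using $a\le\frac13$.
\begin{enumerate}
\item The first coefficient is $2a^2\le1$.
\item If $\lambda_t=1$, the second coefficient is $2a^2\le\lambda_t$. Otherwise $\lambda_t\ge6a$, and the coefficient is at most $2a^2+6a-36a^2\le\lambda_t$.
\item If $t$ is the first step of a round, then $\z^\perp=0$ and the third term vanishes on both sides. Otherwise $k_{t-1}=k_t+1$, so $\lambda_{t-1}-\lambda_t=\min\{6a,\,1-\lambda_t\}\ge3a(1-\lambda_t)$.
\end{enumerate}
This proves \eqref{eq:absorb}, and with it the lemma.\qed

\end{document}
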